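\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Using Hashed Digits for Nearly Tight Relaxations\\ of Bilinear Terms over Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

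\begin{document}
\maketitle

\begin{abstract}
Side constraints can make the envelopes of a bilinear term much tighter than the McCormick inequalities, but optimizing over these envelopes is NP-hard, even for one term over a polytope. We show that they can still be approximated in a strong sense. Let $K$ be a polytope of any dimension on which $x_1,x_2\in[0,1]$. For every fixed $\varepsilon>0$ we construct a linear relaxation of $x_1x_2$ over $K$, of size polynomial in the size of $K$ and in $\log(1/\eta)$. At \emph{every} point, it deviates from the envelopes by at most $\varepsilon$ times their distance \emph{at that point}, plus $\eta$. With semidefinite constraints the size is polynomial in $1/\varepsilon$ as well. The linear construction extends to compact convex sets, using copies of the set as constraints.

The relaxations do not depend on the objective. Consider objectives whose quadratic part has bounded coefficients and involves a fixed number of variables in $[0,1]$. The dual bound has error $O(\eta)$ whenever the objective has quadratic growth of order $\varepsilon$ in these variables, and hence for all but an $O(\varepsilon)$ fraction of the linear perturbations in a unit cube. For the same accuracy, piecewise McCormick relaxations on a fixed grid, and reformulation-linearization with polynomial factors in the variables of the product, can need size a power of $1/\eta$. Our construction multiplies the constraints by factors obtained from hashing the binary digits of the variables.
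\end{abstract}

\section{Introduction}

This paper studies convex relaxations of sets of the form
\begin{equation}\label{eq:set}
  \cS=\{z=(x,X)\in\cX \mid X_{ij}=x_ix_j \text{ for all } ij\in E\}.
\end{equation}
Here $\cX\subseteq\R^n\times\R^E$ is nonempty, compact and convex, $E$ is a set of pairs $i<j$ from $\{1,\dots,k\}$, and $x_1,\dots,x_k\in[0,1]$ on $\cX$. Other bounds are handled by scaling, and a square by adding a copy of a variable. In a solver for mixed-integer quadratically constrained programs (MIQCPs), $\cX$ is the current relaxation and $E$ is one bilinear term or a small group of them. We therefore think of $k$ as small and of $n$ as large.

Let $K$ be the projection of $\cX$ onto the $x$-space. Write $\vex_{ij}$ and $\cav_{ij}$ for the convex and concave envelope of $x_ix_j$ over $K$, and put
\[
  \gap_{ij}(x)=\cav_{ij}(x)-\vex_{ij}(x).
\]
The McCormick inequalities~\cite{McCormick} use only the bounding box of $K$. M\"uller, Serrano, and Gleixner~\cite{MSG} showed that much can be gained in practice by using the other constraints. They enclose the projection of $K$ onto the $(x_i,x_j)$-plane in a polygon with at most eight sides, and they convexify the product over this polygon. They also point out two obstacles to doing better. The exact projection can have exponentially many sides, and the reformulation-linearization technique (RLT) misses the envelopes already on a triangle.

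Even the exact projection can lose much of the information. Consider
\begin{equation}\label{eq:example}
  K=\{x\in\R^3\mid 0\le x_1=x_2\le 1,\ x_1^2\le x_3\le 2\},\qquad
  c_t(z)=2x_3-X_{12}-2tx_1+t^2,
\end{equation}
with $\cX=K\times[0,1]$ and $t\in[0,1]$. On $\cS$ we have $c_t\ge(x_1-t)^2$, and the minimum is $0$. It is attained at $x=(t,t,t^2)$, where $\gap_{12}(x)=0$. The envelopes over the projection allow $X_{12}=t$ at this point, so their dual bound is at most $-t(1-t)$. Piecewise McCormick relaxations and higher-degree RLT reduce the error only at a polynomial rate (Proposition~\ref{prop:classical}).

The example suggests asking for one small relaxation that
\begin{enumerate}
\item is built mechanically from any given $\cX$,
\item has, at each point $x$, an error that is small compared with $\gap_{ij}(x)$, and
\item gives nearly exact dual bounds for all well-conditioned objectives at once.
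\end{enumerate}
We construct such a relaxation $R$. Let $\varepsilon,\eta\in(0,1)$ and $\lambda=16+\log_2\frac1{\varepsilon\eta}$. The \emph{linear version} of $R$ consists of at most $N^k$ linearly linked copies of the cone over $\cX$. The \emph{semidefinite version} applies when $\cX$ is a polytope given by $m$ inequalities, and consists of at most $(m+1)N^k$ linear matrix inequalities of order at most $N^k$. The values of $N$ are
\begin{equation}\label{eq:size}
  N=\lambda^{O(1)}\,\varepsilon^{-O(\log\lambda/\log\log\lambda)}\quad\text{(linear)},\qquad
  N=(\lambda/\varepsilon)^{O(1)}\quad\text{(semidefinite)},
\end{equation}
with absolute implied constants. The first expression is $\lambda^{O(1)}$ whenever $\varepsilon\ge1/\log\lambda$. In particular, it is polynomial in $\log(1/\eta)$ for every fixed $\varepsilon$.

Our first result is that every $(x,X)\in R$ satisfies
\begin{equation}\label{eq:pointwise}
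  \vex_{ij}(x)-16\varepsilon\gap_{ij}(x)-\eta\;\le\; X_{ij}\;\le\;\cav_{ij}(x)+16\varepsilon\gap_{ij}(x)+\eta
\end{equation}
(Theorem~\ref{thm:gap}). Applying this with $k=2$ to each term, we obtain~\eqref{eq:pointwise} for all bilinear terms of an MIQCP with a bounded linear relaxation. For fixed $\varepsilon$ and exponentially small $\eta$, this takes one linear program (LP) of polynomial size.

Our second result concerns dual bounds (Theorem~\ref{thm:bound}). Suppose that the products occur only in the objective, with coefficients in $[-1,1]$. If the objective grows at least like $\frac{\varepsilon k}{2}\sum_{i\le k}(x_i-t_i)^2$ away from its minimum, then the bound given by $R$ has error at most $|E|\eta$, wherever $t$ lies. Every such objective acquires this growth with probability at least $1-\varepsilon k^2/2$ when the coefficients of $x_1,\dots,x_k$ are perturbed uniformly in $[-1,1]$. For products in the constraints, the same statements hold for a penalized objective.

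Both results follow from a decomposition theorem for the points of $R$ (Theorem~\ref{thm:main}). The parameter $\varepsilon$ cannot be dropped: a uniform error $\eta$ can require LPs of size $\eta^{-\Omega(1)}$ (Proposition~\ref{prop:hard}). Our results are theoretical. The exponents in~\eqref{eq:size} are large, and we report no computations.

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:construction} defines $R$ and proves the decomposition theorem. Section~\ref{sec:applications} derives the two results, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We first discuss exact envelopes, then approximations, and finally the tools that we borrow.

\paragraph{Envelopes of bilinear terms}
Anstreicher and Burer~\cite{AB} give semidefinite descriptions for low-dimensional domains, and Locatelli~\cite{Locatelli} computes the envelopes over an explicitly given convex polygon. The approach of~\cite{MSG} has recently been extended to nonconvex polygons by G\"o\ss{} et al.~\cite{Goess} and to axis-aligned regions by Zhu, He, and Tawarmalani~\cite{Zhu}. These methods work with an explicit low-dimensional domain. In the full space, Santana and Dey~\cite{SD} prove that the convex hull of one quadratic equation over a polytope is second-order cone representable, with exponential size in general. Matsui~\cite{Matsui} shows that minimizing one product over a polytope is NP-hard.

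Comparing a relaxation with the gap between the envelopes at each point is the measure used in~\cite{LNL,Boland} for functions on boxes. We know of no earlier relaxation of polynomial size that satisfies~\eqref{eq:pointwise} over general polytopes with exponentially small $\eta$, even with a large constant in place of $16\varepsilon$.

\paragraph{Discretization and branching}
Discretizing the nonconvex variables gives error $\eta$ at a cost that is a power of $1/\eta$; see Vavasis~\cite{Vavasis} and Bienstock and Mu\~noz~\cite{BM}. Binary expansions~\cite{Gupte} give small formulations, but these contain integer variables. Cevallos, Weltge, and Zenklusen~\cite{CWZ} remove a fixed number of integer variables at a cost that is again a power of the inverse accuracy.

Once the objective is known, one can refine a partition only near the optimizer. This is what adaptive partitioning~\cite{Nagarajan} does, and it explains why spatial branch-and-bound needs few nodes per level near a nondegenerate minimum~\cite{WSB}. Our relaxation has the effect of such a refinement around all points simultaneously. For convex second-order cone constraints, linear approximations of size logarithmic in $1/\eta$ are due to Ben-Tal and Nemirovski~\cite{BTN}.

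\paragraph{Products of constraints and hashing}
Multiplying constraints by nonnegative factors and linearizing is the principle of RLT~\cite{SA} and of the moment hierarchy~\cite{Lasserre}. We change the factors. The link between extended formulations and randomized communication protocols is due to Faenza et al.~\cite{FFGT}. Finding the first difference of two strings by hashing is a standard protocol; see Nisan~\cite{Nisan}. For us it is not enough that a protocol is correct, because its error bound must be derivable inside the relaxation. We achieve this with the low-degree extension of Babai et al.~\cite{BFLS} and, in the semidefinite version, with expander walks~\cite{AKS,HLW}. Shifts that are good at all scales at once are used as in Chan~\cite{Chan}.

\section{Relaxations from hashed digits}\label{sec:construction}

Imagine that one party knows $x\in[0,1]$ and another knows a center $t\in[0,1]$. If they find the first digit in which $x$ and $t$ differ, a few more digits determine $x-t$ with small \emph{relative} error. Hashing finds this digit with very little communication, and the indicator functions of the possible messages will be our factors.

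\subsection{Definition of the relaxation}

Put $\delta=\varepsilon/2160$ and $L=3+\lceil\log_2(1/\eta)\rceil$. Let $b$ be the least power of two with
\begin{equation}\label{eq:base}
  b>2L+1\qquad\text{and}\qquad 4\log_2b\le\delta b,
\end{equation}
and let $\ell=(L+2)\log_2 b$. Then $b\ge64$, $b=(\lambda/\varepsilon)^{O(1)}$, and $\ell=O(\lambda^2)$.

A \emph{shift} is a number $\sigma\in\{0,\frac1{b-1},\dots,\frac{b-2}{b-1}\}$. For a given shift, every $x\in[0,1]$ can be written as
\begin{equation}\label{eq:digits}
  x=\sum_{j=0}^{L+1}a_jb^{-j}+\rho\, b^{-L-1}-\sigma,\qquad a_j\in\{0,\dots,b-1\},\quad\rho\in[0,1].
\end{equation}
Let $u\in\F_2^\ell$ list the bits of $a_0,a_1,\dots,a_{L+1}$, in this order. From now on we regard $x$ as the function~\eqref{eq:digits} of $(u,\rho)\in\F_2^\ell\times[0,1]$.

We will fix a family of $\F_2$-linear maps $A\colon\F_2^\ell\to\F_2^{h}$, with varying $h$, called \emph{sketches}. It consists of the digits $a_j$ and the maps constructed in Lemma~\ref{lem:first}. The \emph{tests} are the indicators $\one[Au=v]$, for all sketches $A$ and all $v\in\F_2^h$, together with $1$, $\rho$, and $1-\rho$.

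In the linear version, a \emph{factor of degree $C$} is a product of at most $C$ tests. In the semidefinite version, it is a function $\phi g^2$, where $\phi$ is such a product and $g$ is a linear combination of such products. We write $f\succeq0$ if $f$ is a nonnegative combination of factors, and $f\preceq f'$ if $f'-f\succeq0$. Two rules are used throughout.
\begin{itemize}
\item[(R1)] A nonnegative function that is determined by the values of $C$ sketches is $\succeq0$ in degree $C$. To see this, expand it over the possible values.
\item[(R2)] Adding any number of inequalities $f\succeq 0$ does not increase the degree. Multiplying two of them adds their degrees.
\end{itemize}
All long sums and all inductions below use addition only, and multiplications are nested to a bounded depth. Hence \emph{every inequality $\succeq$ in this section holds in a degree bounded by an absolute constant}. We fix $C$ to be this constant.

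Each of $x_1,\dots,x_k$ receives its own shift and its own pair $(u,\rho)$. A \emph{joint factor} is a product $\phi_1\cdots\phi_k$, where $\phi_i$ is a factor of degree $C$ for $x_i$. Let $\widehat\cX=\{(p,pz)\mid p\ge0,\ z\in\cX\}$ be the cone over $\cX$.

\begin{definition}
Regard $z=(x,(x_ix_j)_{ij\in E})$ as a vector of functions of the $k$ pairs $(u,\rho)$ and of $x_{k+1},\dots,x_n$. For a vector $\sigma$ of $k$ shifts, let $R_\sigma$ be the set of points $\Lambda(z)$, where $\Lambda$ is a linear functional on the functions of these arguments such that
\begin{equation}\label{eq:rlt}
  \Lambda(1)=1\qquad\text{and}\qquad(\Lambda(\phi),\Lambda(\phi z))\in\widehat\cX\quad\text{for all joint factors }\phi.
\end{equation}
In the semidefinite version, where $\cX=\{z\mid h_1(z)\ge0,\dots,h_m(z)\ge0\}$ with affine $h_i$, we impose the following condition, which implies the second part of~\eqref{eq:rlt}. For every joint factor $\phi$ of the linear version and every $h\in\{1,h_1,\dots,h_m\}$, the form $g\mapsto\Lambda(\phi\,h(z)\,g^2)$ is positive semidefinite on the span of those joint factors. Finally, let $R=\bigcap_\sigma R_\sigma$.
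\end{definition}

Evaluation at a point of $\cS$ is a feasible $\Lambda$, and $\phi=1$ is a joint factor. Thus $\conv\cS\subseteq R\subseteq\cX$.

The description is explicit. A test $\one[Au=v]$ equals $2^{-h}\sum_{y\in\F_2^h}(-1)^{y^\T(Au-v)}$. Products of characters $(-1)^{s^\T u}$ and of monomials in the continuous arguments are linearly independent. The values of $\Lambda$ on the products that occur can therefore serve as free variables. With $T$ tests, there are at most $(bT^C)^k$ pairs of a shift vector and a joint factor of the linear version, and each such factor expands into $T^{O(k)}$ terms. So the bounds of Lemma~\ref{lem:first} give~\eqref{eq:size}, and the system can be written down in time polynomial in $N^k$ and the size of the description of $\cX$.

\subsection{Finding the first differing bit}

Given a reference string $\bar u\in\F_2^\ell$, let $d_p=\one[u_p\ne\bar u_p]$. In the next lemma, $\omega_p$ is the probability that a protocol reports $p$ as the first difference.

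\begin{lemma}\label{lem:first}
There is a family of sketches, independent of $\bar u$, such that for every $\bar u$ there are functions $\omega_1,\dots,\omega_\ell\succeq0$ with
\begin{equation}\label{eq:first}
  \sum_p\omega_p\preceq1\qquad\text{and}\qquad d_p(1-\omega_p)\preceq\delta+\sum_{q<p}d_q\quad\text{for all }p.
\end{equation}
Apart from the digits, it has $\ell^{O(1)}\delta^{-O(\log\ell/\log\log\ell)}$ tests in the linear version and $(\ell/\delta)^{O(1)}$ tests in the semidefinite version.
\end{lemma}

\begin{proof}[Proof for the linear version]
Let $\nu$ be the least positive integer with $\nu^\nu\ge\ell$. Then $\nu^\nu=\ell^{O(1)}$ and $\nu=O(\log\ell/\log\log\ell)$. Let $\F$ be the field whose order $Q$ is the least power of two with $Q\ge2\nu^3/\delta$, and put $\vartheta=\nu^2/Q$.

Place the bit positions from left to right at the leaves of the complete $\nu$-ary tree of height $\nu$. Fix a seed $g\in\F^\nu$. Put $H_p=u_p-\bar u_p$ at leaf $p$, and $H_p=d_p=0$ at unused leaves. For a node $v$ of height $h$ with children $v_1,\dots,v_\nu$, put
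\[
  H_v=\sum_{c=1}^\nu g_h^{c-1}H_{v_c}.
\]
With $I_v=\one[H_v\ne0]$, define
\[
  \kappa_{v_c}=(1-\vartheta)\,I_{v_c}\,\avg_{y\in\F}\one\Big[\sum_{c'<c}y^{c'-1}H_{v_{c'}}=0\Big].
\]
Let $\pi_v$ be the product of the $\kappa$'s along the path from the root to $v$, with $\pi_{\rm root}=1$. Let $\omega_p=\avg_g\pi_p$.

Our sketches are the linear parts, which do not depend on $\bar u$, of two kinds of $\F_2$-affine maps. The first kind is $(H_{v_1},\dots,H_{v_\nu})$, for each seed and each inner node $v$. For the second kind, choose a seed, a path from the root, and one value of $y$ for each step of the path. The map lists the two field elements inspected by each $\kappa$ on the path. In total there are $O(\nu^\nu Q^{4\nu})$ tests, as claimed. By (R1) for the second kind, $\pi_v\succeq0$ in degree one.

Among the children of $v$, the first with $H_{v_c}\ne0$ has $\kappa_{v_c}=1-\vartheta$. Earlier children have $\kappa=0$. Later children have $\kappa\le\nu/Q$, since a nonzero polynomial of degree below $\nu$ has fewer than $\nu$ roots. Thus $\sum_c\kappa_{v_c}\preceq1$ by (R1), and
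\[
  1-\sum_p\pi_p=\sum_{v\text{ inner}}\pi_v\Big(1-\sum_c\kappa_{v_c}\Big)\succeq0.
\]
Averaging over the seed gives the first inequality in~\eqref{eq:first}.

Let $v^h$ be the ancestor of $p$ at height $h$. Telescoping gives
\begin{equation}\label{eq:telescope}
  1-\pi_p=\sum_{h=0}^{\nu-1}\pi_{v^{h+1}}(1-\kappa_{v^h})\preceq\sum_{h=0}^{\nu-1}(1-\kappa_{v^h}),
\end{equation}
where we used $1-\pi_v\succeq0$, which follows from the same identity for $v$. By (R1),
\[
  1-\kappa_{v_c}\preceq\vartheta+(1-I_{v_c})+\sum_{c'<c}I_{v_{c'}}
  \qquad\text{and}\qquad I_v\preceq\sum_cI_{v_c}.
\]
Adding instances of the last inequality bounds $I_v$ by the sum of the $d_q$ below $v$. The subtrees of the left siblings of $v^0,\dots,v^{\nu-1}$ partition the leaves $q<p$. So~\eqref{eq:telescope} yields
\begin{equation}\label{eq:miss}
  1-\pi_p\preceq\nu\vartheta+\sum_{h=0}^{\nu-1}(1-I_{v^h})+\sum_{q<p}d_q.
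\end{equation}
The values $H$ at the children of $v^{h+1}$ do not depend on $g_{h+1}$. Counting roots and using (R1), we get $\avg_{g_{h+1}}I_{v^{h+1}}\succeq I_{v^h}-\nu/Q$. Adding these inequalities along the path gives
\begin{equation}\label{eq:distance}
  \avg_g I_{v^h}\succeq d_p-\vartheta\qquad(0\le h\le\nu).
\end{equation}
By~\eqref{eq:miss} and~\eqref{eq:distance}, $1-\omega_p\preceq2\nu\vartheta+\nu(1-d_p)+\sum_{q<p}d_q$. Multiply by $d_p$ and use $d_p(1-d_p)=0$, $d_p\preceq1$, and $2\nu\vartheta\le\delta$.
\end{proof}

\begin{proof}[Proof for the semidefinite version]
Use the same tree and the sketches of the first kind, but let $Q$ be the least power of four with $Q\ge16\nu^2$. Then~\eqref{eq:distance} holds with $\vartheta\le1/16$. For $g=(g_0,\dots,g_\nu)\in\Omega:=\F^{\nu+1}$, let $A_g$ be the linear map that sends $u-\bar u$ to the first four coordinates of $g_0H_{\rm root}$ in a fixed basis of $\F$ over $\F_2$.

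The number $|\Omega|=\ell^{O(1)}$ is a square. A fixed power of the Margulis--Gabber--Galil expander~\cite[Section~8]{HLW} is an explicit regular multigraph on $\Omega$ of bounded degree. Its symmetric transition matrix $\mathsf M$ has norm at most $1/4$ on vectors of mean zero. Let $S$ be the least integer with $\ell^24^{-S}\le\delta$. For each walk with at most $2S$ vertices, add as a sketch the concatenation of the maps $A_g$ along it. Also add all truncations $u\mapsto Au_{<p}$ of these and of the earlier sketches, where $u_{<p}$ is $u$ with the positions from $p$ on set to zero. There are $(\ell/\delta)^{O(1)}$ tests.

Fix $p$. Put $e_g=\one[A_g(u-\bar u)_{<p}=0]$ and $\bar e=\avg_ge_g$. For the truncated string, (R1) gives $\avg_{g_0}e_g\preceq\frac1{16}+1-I_{\rm root}$. Together with~\eqref{eq:distance}, this gives
\begin{equation}\label{eq:eighth}
  d_q\,\bar e\preceq d_q/8\qquad(q<p).
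\end{equation}
Define vectors of functions, indexed by $\Omega$, by $f^0=\one$ and $f^{s+1}_g=e_g(\mathsf Mf^s)_g$. For $s\le S$ their entries are averages of tests. Write $\|f\|^2=\avg_gf_g^2$. With $\bar f=\avg_gf^s_g$ and $\tilde f=\mathsf Mf^s-\bar f\one$, we have
\[
  2\bar f^2\bar e+2\|\tilde f\|^2-\|f^{s+1}\|^2
  =\avg_g\big[e_g(\bar f-\tilde f_g)^2+2(1-e_g)\tilde f_g^2\big]\succeq0.
\]
Moreover, $\frac14\|f^s\|^2-\frac14\bar f^2-2\|\tilde f\|^2$ is a positive semidefinite quadratic form in the entries of $f^s$, so it is a sum of squares. With~\eqref{eq:eighth} we obtain $d_q\|f^{s+1}\|^2\preceq\frac14d_q\|f^s\|^2$. Adding multiples of these inequalities shows that $P_p:=\|f^S\|^2$ satisfies $d_qP_p\preceq4^{-S}$ for $q<p$.

The function $P_p$ is an average of tests $\one[A(u-\bar u)_{<p}=0]$ over a distribution of walks that does not depend on $p$. Hence $0\preceq P_p\preceq1$, $P_1=1$, and $P_p-P_{p+1}\preceq d_p$ by (R1). It follows that $1-P_p\preceq\sum_{q<p}d_q$. For $y_p=d_pP_p$ we have
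\[
  1-\sum_py_p+2\sum_{q<p}y_qy_p=\Big(1-\sum_py_p\Big)^2+\sum_py_p(1-y_p)\succeq0 .
\]
Since $y_qy_p\preceq d_qP_p\preceq 4^{-S}$ for $q<p$, this gives $\sum_py_p\preceq1+\delta$. Put $\omega_p=(1-\delta)y_p$. Then $\sum_p\omega_p\preceq 1$ and $d_p(1-\omega_p)=\delta d_p+(1-\delta)d_p(1-P_p)$, which proves~\eqref{eq:first}.
\end{proof}

From here on the two versions are treated together.

\subsection{Localizing one variable}

Call $\Phi\colon[0,\infty)\to[0,\infty)$ a \emph{Young function} if it is convex and $\Phi(0)=0$. Then both $\Phi(r)$ and $\Phi(r)/r$ are nondecreasing.

The next lemma assigns $x$ to a cell $\alpha$ with probability $w_\alpha$, and the cell carries an estimate $s_\alpha$ of $x-t$. A hash collision can make this estimate far too small. The functions $e_{\alpha\beta}$ charge the resulting error to a cell $\beta$ of the correct magnitude.

\begin{lemma}\label{lem:local}
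For every $t\in[0,1]$ there are a shift, a finite set of cells containing a cell $0$, numbers $s_\alpha$, and functions $w_\alpha\succeq0$ and $e_{\alpha\beta}\succeq0$ with the following properties. We have $\sum_\alpha w_\alpha=1$. The radii $r_\alpha=|s_\alpha|$ are at most $b$ and vanish exactly for $\alpha=0$. We have $e_{\alpha\beta}=0$ unless $\beta\ne0$ and $r_\beta\ge r_\alpha$. With $\xi=x-t$, $\eta_0=2b^{1-L}$, and $\eta_\alpha=0$ for $\alpha\ne0$,
\begin{align}
  \pm w_\alpha(\xi-s_\alpha)&\preceq\sum_\beta r_\beta e_{\alpha\beta}+\eta_\alpha w_\alpha&&\text{for all }\alpha,\label{eq:A}\\
  \sum_{\beta:\,r_\beta\le\theta}r_\beta e_{\alpha\beta}&\preceq5\theta w_\alpha&&\text{for all $\alpha$ and all }\theta\ge0,\label{eq:B}\\
  \sum_{\alpha,\beta}\Phi(r_\beta)e_{\alpha\beta}&\preceq9\delta\sum_\alpha\Phi(r_\alpha)w_\alpha&&\text{for all Young functions }\Phi.\label{eq:C}
\end{align}
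\end{lemma}

\begin{proof}
\emph{The shift.} Let $\bar a_j$ be the base-$b$ digits of $t+\sigma$, and let $\bar u$ be the corresponding bits. Since $b\sigma\equiv\sigma\pmod 1$, for $j\ge1$ the condition $\bar a_j\in\{0,b-1\}$ says that $b^{j-1}t+\sigma$ lies in an arc of length $2/b$ modulo $1$. This holds for at most two of the $b-1$ shifts. By~\eqref{eq:base} we can choose $\sigma$ with $1\le\bar a_j\le b-2$ for all $1\le j\le L$.

\emph{The cells.} Put $\Delta_j=a_j-\bar a_j$ and $D_j=\one[\Delta_j\ne0]$, both zero for $j<0$. Put
\[
  F_j=D_j(1-D_{j-1})(1-D_{j-2}),\qquad T_j=\sum_{i\le j-3}D_i .
\]
At most one of any three consecutive $F_j$ is nonzero. For $0\le j\le L-1$, a cell $\alpha$ of level $\lev\alpha=j$ is a value of the triple $(a_j,a_{j+1},a_{j+2})$ with $a_j\ne\bar a_j$. Let $f_\alpha$ be $F_j$ times the indicator of this value, and let $s_\alpha$ be the corresponding value of $\sum_{i=j}^{j+2}\Delta_ib^{-i}$. Since $|\Delta_{j+1}|\le b-2$,
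\begin{equation}\label{eq:radius}
  b^{-j-1}\le r_\alpha\le b^{1-j}.
\end{equation}

Let $p(\alpha)$ be the first bit position of digit $j$ at which $\alpha$ differs from $\bar a_j$. Put $w_\alpha=f_\alpha\omega_{p(\alpha)}$. Cells with the same $p(\alpha)$ have the same level and disjoint supports, so $w_0:=1-\sum_{\alpha\ne0}w_\alpha\succeq0$ by~\eqref{eq:first}. Put $s_0=0$ and $\lev0=L+2$. For $\beta\ne0$ define
\[
  e_{\alpha\beta}=2w_\alpha f_\beta\quad\text{if }\lev\beta\le\lev\alpha-3,\qquad e_{\beta\beta}=w_\beta/b,
\]
and let all other $e_{\alpha\beta}$ be zero. The condition on the radii follows from~\eqref{eq:radius}.

\emph{An auxiliary estimate.} Rule (R1) gives $D_i\preceq F_i+D_{i-1}+D_{i-2}$. By induction, $D_i\preceq\sum_{l\le i}2^{i-l}F_l$, and so $T_j\preceq\sum_{l\le j-3}2^{j-l-2}F_l$. For $j\ge l+3$, a Young function satisfies $\Phi(b^{1-j})\le b^{l+2-j}\Phi(b^{-l-1})$. Since $\sum_{i\ge1}(2/b)^i\le4/b$, we obtain from~\eqref{eq:radius} that
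\begin{equation}\label{eq:aux}
  \sum_{0\le j\le J}\Phi(b^{1-j})T_j\preceq\frac4b\sum_{\lev\beta\le J}\Phi(r_\beta)f_\beta\qquad(J\le L-1).
\end{equation}

\emph{Proof of~\eqref{eq:A}.} For $J\le L-1$ we have the identity
\[
  \sum_{i\le J+2}\Delta_ib^{-i}=\sum_{\lev\beta\le J}s_\beta f_\beta
  +\sum_{i\le J+2}\Big(1-\sum_{l=i-2}^{\min\{i,J\}}F_l\Big)\Delta_ib^{-i},
\]
in which each bracket is $0$ or $1$. Suppose that $i\le J$ and that the $i$-th term of the last sum is nonzero. Let $l$ be the first index in $\{i-2,i-1,i\}$ with $D_l=1$. Then $F_l=0$, so $D_{i-3}+D_{i-4}\ge1$. By (R1), this term, taken with either sign, is therefore $\preceq b^{1-i}(D_{i-3}+D_{i-4})\preceq b^{1-i}T_i$. Applying~\eqref{eq:aux} with $\Phi(r)=r$ gives
\begin{equation}\label{eq:prefix}
  \pm\sum_{i\le J+2}\Delta_ib^{-i}\preceq2\sum_{\lev\beta\le J}r_\beta f_\beta+b^{-J}D_{J+1}+b^{-J-1}D_{J+2}.
\end{equation}
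Bounding the later digits and $\rho$ one at a time gives
\begin{equation}\label{eq:tail}
  \pm\Big(\xi-\sum_{i\le j+2}\Delta_ib^{-i}\Big)\preceq b^{-j-2}\qquad(0\le j\le L-1).
\end{equation}
For a cell $\alpha\ne0$ of level $j$, add~\eqref{eq:prefix} with $J=j-3$ to~\eqref{eq:tail} and multiply by $w_\alpha$. This gives~\eqref{eq:A}, because $w_\alpha D_{j-1}=w_\alpha D_{j-2}=0$ and $b^{-j-2}\le r_\alpha/b$. For $\alpha=0$, do the same with $J=j=L-1$ and use $b^{1-L}+b^{-L}+b^{-L-1}\le\eta_0$.

\emph{Proof of~\eqref{eq:B}.} We may assume that some cell $\beta\ne0$ has $r_\beta\le\theta$. Let $l$ be the least level of such a cell, so that $b^{-l-1}\le\theta$. Then
\[
  \sum_{\beta\ne0,\ r_\beta\le\theta}r_\beta f_\beta\preceq\theta(F_l+F_{l+1}+F_{l+2})+\sum_{j\ge l+3}b^{1-j}\preceq2\theta .
\]
Multiply by $2w_\alpha$. The diagonal term, if present, adds at most $\theta w_\alpha/b$.

\emph{Proof of~\eqref{eq:C}.} Let $\beta\ne0$ have level $l$. On the support of $f_\beta$, bit $p(\beta)$ differs from $\bar u$, while all earlier bits of the digits $l-2,l-1,l$ agree. Multiplying~\eqref{eq:first} by $f_\beta$ thus gives
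\[
  f_\beta-w_\beta\preceq f_\beta(\delta+T_l\log_2b).
\]
Put $U=\sum_{\beta\ne0}\Phi(r_\beta)f_\beta$ and $W=\sum_\beta\Phi(r_\beta)w_\beta$. By~\eqref{eq:radius}, \eqref{eq:aux}, and~\eqref{eq:base},
\[
  U-W\preceq\delta U+\log_2b\sum_{l=0}^{L-1}\Phi(b^{1-l})T_l\preceq2\delta U .
\]
Rearranging gives $U-W\preceq4\delta W$. Finally, $\sum_{\alpha\ne\beta}e_{\alpha\beta}\preceq2f_\beta(1-w_\beta)=2(f_\beta-w_\beta)$. So the left side of~\eqref{eq:C} is $\preceq2(U-W)+W/b\preceq9\delta W$.
\end{proof}

\subsection{Error bound}

A \emph{Young pair} is a pair of Young functions with $rr'\le\Phi(r)+\Psi(r')$ for all $r,r'\ge0$. The basic example is $\Phi(r)=\Psi(r)=r^2/2$.

\begin{theorem}\label{thm:main}
For every $\bar z\in R$ and every $t\in[0,1]^k$ there is a random point $(x,X)\in\cX$, with finitely many values and mean $\bar z$, such that
\[
  \Ex\,|X_{ij}-x_ix_j|\le\varepsilon\,\Ex\big[\Phi(|x_i-t_i|)+\Psi(|x_j-t_j|)\big]+\eta
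\]
for all $ij\in E$ and all Young pairs $(\Phi,\Psi)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} to each $t_i$. Let $\Lambda$ witness $\bar z\in R_\sigma$ for the resulting shifts. For a tuple of cells $\tau=(\alpha_1,\dots,\alpha_k)$, let $w_\tau$ be the product of the corresponding $k$ functions $w_{\alpha_i}$, and put $p_\tau=\Lambda(w_\tau)\ge0$. By~\eqref{eq:rlt} there is $z^\tau\in\cX$ with $\Lambda(w_\tau z)=p_\tau z^\tau$. Since $\sum_\tau w_\tau=1$, choosing $z^\tau$ with probability $p_\tau$ gives a random point with mean $\bar z$.

Fix $ij\in E$. Unprimed symbols refer to $x_i$ and $\Phi$, and primed symbols to $x_j$ and $\Psi$. Write $s_\tau,r_\tau,\eta_\tau$ for the data of the cell $\alpha_i$, and put $\xi_\tau=x_i^\tau-t_i$. Let $e_{\tau\beta}$ be $w_\tau$ with its $i$-th factor replaced by $e_{\alpha_i\beta}$. By~\eqref{eq:B} with $\theta=b$, there is $\mu_\tau\in[0,5b]$ with
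\[
  p_\tau\mu_\tau=\sum_\beta r_\beta\Lambda(e_{\tau\beta}).
\]
For $p_\tau>0$, inequality~\eqref{eq:A} gives $|\xi_\tau-s_\tau|\le\mu_\tau+\eta_\tau$. Define
\[
  \cE=\sum_{\tau,\beta}\Phi(r_\beta/2)\Lambda(e_{\tau\beta}),\qquad
  \hat\Phi(r)=\Phi(r/2)/r\ \ (r>0),\qquad\hat\Phi(0)=0 .
\]
The function $\hat\Phi$ is nondecreasing.

We first bound $\cE$. For $r>0$ and $y\ge0$ we have $\Phi(y)\ge2\hat\Phi(r)(y-r/2)$. If $p_\tau>0$ and $\alpha_i\ne0$, then $|\xi_\tau|\ge r_\tau-\mu_\tau$, and so
\[
  \Phi(|\xi_\tau|)\ge\Phi(r_\tau/2)-2\hat\Phi(r_\tau)\mu_\tau .
\]
This is trivially true for $\alpha_i=0$. Since $e_{\tau\beta}=0$ unless $r_\beta\ge r_\tau$, we have $\sum_\tau p_\tau\hat\Phi(r_\tau)\mu_\tau\le\cE$. Apply~\eqref{eq:C} to the Young function $r\mapsto\Phi(r/2)$. This gives
\[
  \cE\le9\delta\sum_\tau p_\tau\Phi(r_\tau/2)\le9\delta\Big(\sum_\tau p_\tau\Phi(|\xi_\tau|)+2\cE\Big),
\]
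and therefore
\begin{equation}\label{eq:E}
  \cE\le18\delta\,\Ex\,\Phi(|x_i-t_i|),\qquad \cE'\le18\delta\,\Ex\,\Psi(|x_j-t_j|).
\end{equation}

Expanding both sides shows that
\begin{equation}\label{eq:cov}
  p_\tau(X^\tau_{ij}-x^\tau_ix^\tau_j)=\Lambda\big(w_\tau(\xi-s_\tau)(\xi'-s'_\tau)\big)-p_\tau(\xi_\tau-s_\tau)(\xi'_\tau-s'_\tau).
\end{equation}
We bound the absolute values of the two terms on the right, summed over $\tau$.

\emph{The first term.} If $\pm f\preceq g$ and $\pm f'\preceq g'$, then $\pm ff'\preceq gg'$. Indeed, $2(gg'-ff')=(g-f)(g'+f')+(g+f)(g'-f')$, and $f$ may be replaced by $-f$. Put $e_\beta=\sum_\alpha e_{\alpha\beta}$ and $Y=\sum_\beta r_\beta e_\beta$, so that $Y\preceq5b$. By~\eqref{eq:A}, the first terms sum to at most
\[
  \Lambda\big((Y+\eta_0)(Y'+\eta_0)\big)\le\sum_{\beta,\beta'}r_\beta r'_{\beta'}\Lambda(e_\beta e'_{\beta'})+11b\eta_0 .
\]
For $r,r'>0$, the inequality $rr'/4\le r\hat\Phi(r)+r'\hat\Psi(r')$ implies $r'\le8\hat\Phi(r)$ or $r\le8\hat\Psi(r')$. By~\eqref{eq:B} for $x_j$, summed over its cells, the pairs $(\beta,\beta')$ of the first type contribute at most $\sum_\beta40\,r_\beta\hat\Phi(r_\beta)\Lambda(e_\beta)=40\cE$. Likewise, those of the second type contribute at most $40\cE'$.

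\emph{The second term.} These terms sum to at most $\sum_\tau p_\tau\mu_\tau\mu'_\tau+11b\eta_0$. By~\eqref{eq:B} with $\theta=\mu_\tau/10$, the cells with $r_\beta>\theta$ account for at least half of $p_\tau\mu_\tau$. Hence
\[
  \sum_\beta\Phi(r_\beta/2)\Lambda(e_{\tau\beta})\ge\tfrac12\hat\Phi(\mu_\tau/10)\,p_\tau\mu_\tau=5p_\tau\Phi(\mu_\tau/20).
\]
Since $\mu_\tau\mu'_\tau\le400\big(\Phi(\mu_\tau/20)+\Psi(\mu'_\tau/20)\big)$, we get $\sum_\tau p_\tau\mu_\tau\mu'_\tau\le80(\cE+\cE')$.

Altogether, \eqref{eq:cov} gives $\Ex|X_{ij}-x_ix_j|\le120(\cE+\cE')+44b^{2-L}$. Now use~\eqref{eq:E}, $2160\delta=\varepsilon$, and $44b^{2-L}\le b^{3-L}\le\eta$.
\end{proof}

\section{Using the relaxation for envelopes and dual bounds}\label{sec:applications}

In Theorem~\ref{thm:main}, the center $t$ is chosen after the relaxation has been built. We place it first at the point under consideration and then at an optimizer.

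\subsection{Envelopes}

\begin{theorem}\label{thm:gap}
For every $(\bar x,\bar X)\in R$ there is a point $(\bar x,X^*)$ in the convex hull of $\{(x,(x_ix_j)_{ij\in E})\mid x\in K\}$ such that
\[
  |\bar X_{ij}-X^*_{ij}|\le16\varepsilon\gap_{ij}(\bar x)+\eta\qquad\text{for all }ij\in E.
\]
In particular, \eqref{eq:pointwise} holds on $R$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t=(\bar x_1,\dots,\bar x_k)$, and put $X^*_{ij}=\Ex[x_ix_j]$. Fix $ij$ and write $\Gamma=\gap_{ij}(\bar x)$, $\xi=x_i-\bar x_i$, and $\zeta=x_j-\bar x_j$. It suffices to find a Young pair with $\Ex[\Phi(|\xi|)+\Psi(|\zeta|)]\le16\Gamma$.

Let $V\subseteq K$ be the finite support of the random point $x$. The function $\gap_{ij}$ is concave, and $\bar x$ lies in the relative interior of $\conv V$. So there is an affine function $g$ with $g\ge\gap_{ij}\ge0$ on $\conv V$ and $g(\bar x)=\Gamma$.

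Let $x,x'\in\conv V$. The number $\frac12(x_ix_j+x'_ix'_j)$ and the value of the product at the midpoint of $x$ and $x'$ both lie between the envelopes at this midpoint. Their difference is $\frac14(\xi-\xi')(\zeta-\zeta')$. Writing $g,g'$ for $g(x),g(x')$, we get
\[
  |(\xi-\xi')(\zeta-\zeta')|\le2(g+g').
\]
Taking one of the two points to be $\bar x$ gives $|\xi\zeta|\le2(g+\Gamma)$ and $|\xi'\zeta'|\le2(g'+\Gamma)$. These three inequalities imply
\[
  |\xi\zeta'+\xi'\zeta|\le4(g+g'+\Gamma),\qquad
  \min\{|\xi\zeta'|,|\xi'\zeta|\}\le\sqrt{|\xi\zeta|\,|\xi'\zeta'|}\le g+g'+2\Gamma .
\]
Hence $|\xi\zeta'|\le G(x)+G(x')$, where $G=5g+3\Gamma$. Define
\[
  \Phi(r)=\max\Big\{0,\ \max_{x'\in V}\big(r|\zeta'|-G(x')\big)\Big\}+\max\{0,r-1\}^2,\qquad
  \Psi(r')=\sup_{r\ge0}\big(rr'-\Phi(r)\big).
\]
The quadratic term makes $\Psi$ finite, and $(\Phi,\Psi)$ is a Young pair. On $V$ we have $|\xi|\le1$, and so $\Phi(|\xi|)\le G(x)$. The definition of $\Phi$ also gives $\Psi(|\zeta|)\le G(x)$ on $V$. Finally, $\Ex\,G(x)=G(\bar x)=8\Gamma$.
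\end{proof}

\begin{remark}
For an MIQCP with many terms, apply the construction with $k=2$ to each term, treating the other lifted variables as part of $x$. If the given relaxation is a polytope with $m$ inequalities, the result is an LP with at most $(m+1)N^2$ inequalities per term. Consider any linear under- or overestimator of $x_ix_j$ that is valid on a planar set containing the projection of the given relaxation. By~\eqref{eq:pointwise}, the LP satisfies it up to $16\varepsilon\gap_{ij}(x)+\eta$. No projection has to be computed. The linear version gives the same guarantee for nonlinear compact convex relaxations, for which~\cite{MSG} leaves the computation of projections open.
\end{remark}

\subsection{Dual bounds}

For an affine objective $c$ and a number $M\ge0$, put
\[
  \Pi_c(z)=c(z)+M\sum_{ij\in E}|X_{ij}-x_ix_j|,\qquad v(c)=\min_{z\in\cX}\Pi_c(z).
\]
The penalty is \emph{exact} if $v(c)=\min_\cS c$. Suppose that $\cX=K\times[0,1]^E$, so that the products occur only in the objective, and that their coefficients lie in $[-M,M]$. Then minimizing $\Pi_c$ over $X$ returns the original quadratic objective. In this case the penalty is exact, and~\eqref{eq:growth} below is the usual quadratic growth condition. Write $x_{[k]}=(x_1,\dots,x_k)$.

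\begin{theorem}\label{thm:bound}
Let $\gamma=\varepsilon kM/2$.
\begin{enumerate}
\item[(a)] Suppose that there is $t\in[0,1]^k$ with
\begin{equation}\label{eq:growth}
  \Pi_c(z)\ge v(c)+\gamma\|x_{[k]}-t\|_2^2\qquad\text{for all }z\in\cX .
\end{equation}
Then $\inf_Rc\ge v(c)-M|E|\eta$. If the penalty is exact, it follows that $0\le\min_\cS c-\inf_Rc\le M|E|\eta$.
\item[(b)] Let $c$ be arbitrary and let $y$ be uniform in $[-1,1]^k$. With probability at least $1-k\gamma$, the objective $c+y^\T x_{[k]}$ satisfies~\eqref{eq:growth} for some $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\bar z\in R$. Apply Theorem~\ref{thm:main} with this $t$ and $\Phi(r)=\Psi(r)=r^2/2$. Each index lies in fewer than $k$ pairs, so
\[
  M\sum_{ij\in E}\Ex|X_{ij}-x_ix_j|\le\gamma\,\Ex\|x_{[k]}-t\|_2^2+M|E|\eta .
\]
Taking expectations in~\eqref{eq:growth} now gives $c(\bar z)\ge v(c)-M|E|\eta$.

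(b) We use the argument behind Jensen's lemma on semiconvex functions~\cite[Lemma~A.3]{CIL}. We may assume $\gamma<1$. Call $y$ good if~\eqref{eq:growth} holds for the perturbed objective and some $t$. By compactness, the good set is closed.

For $p\in\R^k$, choose a minimizer $z(p)$ of $\Pi_c(z)+p^\T x_{[k]}-\gamma\|x_{[k]}\|_2^2$ over $\cX$. Let $t(p)$ be its first $k$ coordinates, and put $y(p)=p-2\gamma t(p)$. Minimality is equivalent to
\[
  \Pi_c(z)+y(p)^\T x_{[k]}\ge\Pi_c(z(p))+y(p)^\T t(p)+\gamma\|x_{[k]}-t(p)\|_2^2\qquad(z\in\cX),
\]
so $y(p)$ is good. Comparing the minimizers for $p$ and $p'$ gives $(p-p')^\T(t(p)-t(p'))\le0$, and hence $\|y(p)-y(p')\|_2\ge\|p-p'\|_2$. Moreover, $y(\cdot)$ maps $[-1+2\gamma,1]^k$ into $[-1,1]^k$. Its inverse is $1$-Lipschitz and so does not increase outer Lebesgue measure. The good points therefore fill a fraction at least $(1-\gamma)^k\ge1-k\gamma$ of $[-1,1]^k$.
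\end{proof}

For example~\eqref{eq:example}, take $M=1$ and $\varepsilon=1/2$. Then one relaxation, with a number of copies of $\widehat\cX$ that is polylogarithmic in $1/\eta$, has error at most $\eta$ for all objectives $c_t$.

\section{Lower bounds}\label{sec:lower}

\subsection{Classical factors}

The standard constructions need size $\eta^{-\Omega(1)}$ on the same example.

\begin{proposition}\label{prop:classical}
Consider $K$ and $c_t$ from~\eqref{eq:example}.
\begin{enumerate}
\item[(a)] Partition $[0,1]$ into $J$ intervals. Take the convex hull of all $(x,X_{12})$ with $x\in K$ that satisfy the McCormick inequalities of a grid rectangle containing $(x_1,x_2)$. The error of its dual bound, averaged over $t\in[0,1]$, is at least $1/(6J^2)$.
\item[(b)] Let $\phi$ in~\eqref{eq:rlt} range over all polynomials in $x_1,x_2$ of degree at most $d\ge1$ that are nonnegative on $[0,1]^2$. The error of the dual bound is $\Omega(d^{-8})$ for every $t\in[\frac14,\frac34]$.
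\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $t$ lie in the interval $[l,u]$ of the partition. The point $x=(t,t,t^2)$ with $X_{12}=(l+u)t-lu$ is feasible and has value $-(t-l)(u-t)$. Integrating over $t$ gives an error of at least $\sum(u-l)^3/6\ge1/(6J^2)$.

(b) Put $h=1/(160d^4)$. For a polynomial $f$ in $x$, define
\[
  \Lambda(f)=\frac12\sum_\pm f\big(t\pm h,t\pm h,(t\pm h)^2\big)-h^2\,\partial_3f(t,t,t^2)+\frac{h^2}{10}\int_0^1f(y,y,2)\,dy .
\]
We check that $\Lambda$ is nonnegative on $\phi$ times each linear constraint of $\cX$. This is immediate except for the tangents $x_3-2sx_1+s^2\ge0$. Write $\phi(y)$ for $\phi(y,y)$. Markov's inequality on $[0,1]$ gives $\|\phi'\|_\infty\le2d^2\|\phi\|_\infty$. Hence $\int_0^1\phi\ge\|\phi\|_\infty/(8d^2)$ and $\|\phi'\|_\infty\le16d^4\int_0^1\phi$. It follows that
\[
  \Lambda\big(\phi\,(x_3-2sx_1+s^2)\big)\ge h^2\Big(\min_\pm\phi(t\pm h)-\phi(t)+\frac1{10}\int_0^1\phi\Big)\ge0 .
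\]
So $\Lambda/\Lambda(1)$ is feasible. We have $1\le\Lambda(1)\le2$ and $\Lambda(c_t)\le h^2-2h^2+h^2/2$. The dual bound is therefore at most $-h^2/4$.
\end{proof}

\subsection{The relative error cannot be dropped}

We combine a construction in the style of Matsui~\cite{Matsui} with the following theorem of Braun et al.~\cite[Theorem~6]{BFPS}. Suppose that a polyhedron contains all matrices $uu^\T$ with $u\in\{0,1\}^n$, and that its points satisfy $\langle2\diag(a)-aa^\T,U\rangle\le2$ for all $a\in\{0,1\}^n$. Then each of its linear extended formulations has $2^{\Omega(n)}$ inequalities.

\begin{proposition}\label{prop:hard}
Let $\eta=1/(4n81^n)$. There is a polytope $K$ with $O(n^2)$ inequalities, on which $x_1,x_2\in[0,1]$, with the following property. Every linear relaxation of the graph of $x_1x_2$ over $K$ whose points satisfy $x\in K$ and $X_{12}\le\cav_{12}(x)+\eta$ needs $\eta^{-\Omega(1)}$ inequalities, even with auxiliary variables.
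\end{proposition}

\begin{proof}
The coordinates of $K$ are $x_1$, $x_2$, and a symmetric matrix $U$ with diagonal $u\in[0,1]^n$. Each off-diagonal entry $U_{ij}$ satisfies the McCormick inequalities for $u_iu_j$, and $x_1=x_2=\sum_i9^{-i}u_i$. Put $y=\sum_{i,j}9^{-i-j}U_{ij}$ and $v_i=u_i(1-u_i)$. We have $|U_{ij}-u_iu_j|\le\min\{u_i,1-u_i\}\le2v_i$, and so
\[
  y-x_1x_2\ge\sum_i81^{-i}v_i\Big(1-4\sum_{l\ge1}9^{-l}\Big)=\frac12\sum_i81^{-i}v_i .
\]
For $a\in\{0,1\}^n$ it follows that
\[
  1-\langle2\diag(a)-aa^\T,U\rangle=(1-a^\T u)^2+a^\T(U-uu^\T)a\ge-2n\sum_iv_i\ge\frac{x_1x_2-y}{\eta}.
\]
This is an affine upper bound on $x_1x_2$ over $K$, so it also holds with $\cav_{12}$ in place of $x_1x_2$. Intersect the relaxation with the hyperplane $X_{12}=y$ and project onto $U$. The result contains every binary $uu^\T$ and satisfies $\langle2\diag(a)-aa^\T,U\rangle\le2$. The cited theorem applies.
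\end{proof}

Since $\gap_{12}\le1$, the guarantee~\eqref{eq:pointwise} implies a uniform error of at most $16\varepsilon+\eta$. No linear construction with this guarantee can therefore have size polynomial in $\log(1/\varepsilon)$, $\log(1/\eta)$, and the size of $K$.

\section{Conclusion}\label{sec:conclusion}

We have shown that reformulation-linearization can capture nearly all that a compact convex set implies about the envelopes of a bilinear term, provided that the factors are built from hashed digits. For a fixed relative error, polylogarithmically many factors in $1/\eta$ suffice, and they depend on neither the constraints nor the objective. For a fixed number of nonconvex variables, the same relaxation gives dual bounds with error $O(\eta)$ under quadratic growth and a bounded exact penalty, without branching.

Two questions remain. The first is whether a purely linear relaxation can be polynomial in $1/\varepsilon$ and $\log(1/\eta)$ simultaneously, as the semidefinite one is. It would suffice to improve Lemma~\ref{lem:first}. The second is whether a small part of the system can be generated on demand and used for separation in a solver.

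\end{document}
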